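\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[letterpaper,margin=3.2cm]{geometry}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\sfN}{\mathsf{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rd}{{\rm d}}
\newcommand{\Cov}{\operatorname{Cov}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{newremark}{\begin{remark}}{\hfill$\lozenge$\end{remark}}

\title[Instance-Dependent Interpolation Schedules]{Instance-Dependent Interpolation Schedules\\ for Ferromagnetic Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

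\begin{document}
\setcounter{tocdepth}{1}

\begin{abstract}
We study interpolation schedules in which each coordinate has its own noise level, chosen while the sample is being generated. Our targets are ferromagnetic, that is, marginals of spin systems with attractive pair interactions. They include lattice Allen--Cahn and ferromagnetic Ising measures on any graph, at any temperature and in any external field.
We first exhibit ferromagnetic targets in dimension $d$ for which every scalar schedule has averaged squared Lipschitzness at least $c\,d^{1/17}$.
We then give a single rule for all ferromagnetic targets: pause the sites whose denoiser responds strongly to a uniform shift of its input.
Between two signal-to-noise ratios with quotient $\kappa$, this schedule is updated $O(\log^6(2d\kappa))$ times, and its drift, as a function of the moving sites, has averaged squared Lipschitzness $O(\log^8(2d\kappa))$.
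As a consequence, the Gaussian smoothing of any ferromagnetic target with a finite first moment can be sampled in total variation with polylogarithmically many denoiser evaluations. This last result requires a denoiser that accepts site-wise noise levels and has inverse-polynomial error uniformly in its input.
The main tool is an identity for four replicas, which shows that sub-Gaussian bounds for a ferromagnet persist as noise is removed.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Context}
Flow and diffusion-based generative models \cite{song,lipman,abv} remove noise according to a schedule, and the schedule determines how stiff the resulting differential equation is. Chen, Vanden-Eijnden and Xu \cite{cvx} proposed to select it by minimizing the averaged squared Lipschitzness of the drift. For Gaussian and strongly log-concave targets, their scalar schedule makes the Lipschitz constant logarithmic in the condition number. It also performed well in their experiments on a stochastic Allen--Cahn measure, which is not log-concave. They asked whether richer schedules, in particular instance-dependent ones, can regularize the drift further.

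Lattice fields of Allen--Cahn type are a demanding test for this question. They have phase transitions, at which correlations extend over the whole system. Conditioning on a noisy observation also places them in a random external field, so the regions that are hard to denoise change from one sample to the next. In this paper we show that an instance-dependent schedule achieves polylogarithmic Lipschitzness for every ferromagnetic target, while scalar schedules cannot.

\subsection{Basics of site-wise denoising}
Let $X\sim\mu^*$ in $\bR^d$, and let $z\sim\sfN(0,\mathrm I)$ be independent of $X$. A scalar schedule is a pair of $C^1$ functions, $\alpha_t$ decreasing from $1$ to $0$ and $\beta_t$ increasing from $0$ to $1$. It defines the interpolant $I_t=\alpha_tz+\beta_tX$ and the drift $b_t(x)=\bE[\dot I_t\mid I_t=x]$. The averaged squared Lipschitzness (avg-Lip$^2$) of \cite{cvx} is
\[
A_2=\int_0^1\bE\|\nabla b_t(I_t)\|^2\,\rd t\,,
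\]
where $\|\cdot\|$ is the operator norm. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\odot$ for the entrywise product, and $c,C$ for positive universal constants. Coordinates are called \emph{sites}. For a set $S$ of sites, $\one_S$ is its indicator and $\bR^S$ is the space of vectors supported on it.

Suppose site $i$ is observed as $\theta_i=\gamma_iX_i+\sqrt{\gamma_i}z_i$, with signal-to-noise ratio (SNR) $\gamma_i>0$. The posterior is
\begin{equation}\label{eq-posterior}
\pi_{\theta,\gamma}(\rd x)\propto\exp\Big(\theta\cdot x-\frac12\sum_i\gamma_ix_i^2\Big)\mu^*(\rd x)\,.
\end{equation}
Its mean $m(\theta,\gamma)$ is the \emph{site-wise denoiser}, and its covariance is $\Sigma=\nabla_\theta m$. A scalar schedule gives every site the SNR $\gamma_t=\beta_t^2/\alpha_t^2$, with $\theta=\beta_tI_t/\alpha_t^2$, and then
\begin{equation}\label{eq-jacobian}
\nabla b_t=\frac{\dot\alpha_t}{\alpha_t}\,\mathrm I+\frac{\dot\gamma_t}{2}\,\Sigma\,.
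\end{equation}
The target thus enters the criterion through the posterior covariance. An instance-dependent schedule uses the observations made so far to decide which SNRs to raise next.

\subsection{This work}
Our results concern ferromagnetic targets (Definition~\ref{def-ferro}). The upper bounds place no condition on the graph or on the strength of the interactions.
\begin{itemize}
\item In Section~\ref{sec-scalar}, we construct ferromagnetic targets on $[0,1]^d$, for infinitely many $d$, on which \emph{every scalar schedule} has $A_2\ge c\,d^{1/17}$ (Theorem~\ref{thm-scalar}).

\item In Section~\ref{sec-design}, we design an instance-dependent schedule that takes all sites from SNR $\gamma_->0$ to SNR $\gamma_+=\kappa\gamma_-$ in $O(\log^6(2d\kappa))$ stages. For \emph{every ferromagnetic target}, the avg-Lip$^2$ of its drift with respect to the moving sites is $O(\log^8(2d\kappa))$ (Theorem~\ref{thm-main}).

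\item In Section~\ref{sec-sampling}, we turn this regularity into a bound on cost. If $\mu^*$ is ferromagnetic, $\bE|X|\le M$ and $\sigma\le M$, then $O(\log^{10}(dM/\sigma\varepsilon))$ evaluations of the site-wise denoiser suffice to sample $\mu^**\sfN(0,\sigma^2\mathrm I)$ within total variation distance $\varepsilon$ (Theorem~\ref{thm-sampling}). The denoiser must have inverse-polynomial error at all inputs. A small mean squared error is not covered.
\end{itemize}

\subsection{Related work}
Since \cite{cvx}, schedule design for Gaussian targets has been developed in \cite{becker,claustre}, and Lipschitz bounds for the drift under regularity assumptions on the target in \cite{stephanovitch}. Noise levels that vary across pixels and adapt to the sample have been explored empirically \cite{sahoo,patch}. The behavior of diffusion models near critical points of lattice field theories is studied in \cite{delbono,tan}.

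The posteriors \eqref{eq-posterior} form a stochastic localization process \cite{eldan13,montanari}, and steering this process by feedback goes back to Eldan \cite{eldan13,eldan20}. His feedback acts continuously in time, whereas ours may be updated only a few times; see Remark~\ref{rem-stages}. For $\varphi^4$ measures, Bauerschmidt and Dagallier \cite{bd} bound the posterior covariance by a susceptibility, using a correlation inequality from \cite{dss}. Such bounds hold for all $\theta$, and therefore cannot be small at a phase transition. We only need to control the posteriors that actually occur.

For general targets, the worst-case number of evaluations of a sufficiently accurate scalar denoiser is $\sqrt d$ up to logarithms \cite{xun,wang}; see also \cite{settling}. Nearly dimension-free bounds are known in terms of a Frobenius-norm Lipschitz constant \cite{ccdr} or the radius of the support \cite{gcs}, both of which typically grow with the size of a lattice, and for well-conditioned log-concave targets \cite{openai}. An oracle like ours is standard in parallel sampling. With it, Anari et al.\ \cite{anari} obtain polylogarithmically many parallel rounds under a hypothesis that bounds the covariance in all external fields. This excludes ferromagnets at low temperature. Chen et al.\ \cite{cgzz} give a parallel sampler, with no oracle, for Ising ferromagnets in a nonzero field of constant sign. To our knowledge, no polylogarithmic bound was known for general ferromagnets, even on the number of rounds. Our oracle is stronger than the one in \cite{xun,wang,ccdr}.

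The positivity in Proposition~\ref{prop-positivity} is classical; it comes from the duplicate variables of Ginibre \cite{ginibre} and the cluster swapping of Sheffield \cite{sheffield}. Our lower bound is inspired by the gap between ordinary and robust reconstruction on trees \cite{mossel,jm}. The integrator of Section~\ref{sec-sampling} is Hamiltonian Monte Carlo with collocation \cite{lsv}, used in the spirit of \cite{gcs,openai}. The new ingredients are the schedule and Proposition~\ref{prop-persistence}.

\section{Ferromagnetic Targets and the Limits of Scalar Schedules}\label{sec-scalar}

In this section we define the class of targets, record the one property of it that we use, and show that scalar schedules are not sufficient for it.

\subsection{Ferromagnetic targets}
\begin{definition}\label{def-ferro}
A probability measure $\mu^*$ on $\bR^d$ is ferromagnetic if, for some $D\ge d$, it is the law of the first $d$ coordinates under a probability measure on $\bR^D$ of the form
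\[
\frac1Z\prod_{i<j}w_{ij}(x_i,x_j)\prod_i\nu_i(\rd x_i)\,.
\]
Here the $\nu_i$ are $\sigma$-finite measures on $\bR$, and the $w_{ij}\ge0$ are Borel functions with
\begin{equation}\label{eq-tp2}
w_{ij}(a,a')\,w_{ij}(b,b')\ge w_{ij}(a,b')\,w_{ij}(b,a')\qquad\text{for }a\le b,\ a'\le b'\,.
\end{equation}
\end{definition}

\begin{example}[Allen--Cahn and Ising measures]
The lattice Allen--Cahn measure with density proportional to
\[
\exp\Big(-\frac12\sum_{i<j}c_{ij}(x_i-x_j)^2-\sum_iV_i(x_i)\Big),\qquad c_{ij}\ge0\,,
\]
is ferromagnetic for all potentials $V_i$ that make it integrable. So is the Ising model with nonnegative couplings and fields of arbitrary signs. Hard constraints $w_{ij}=\one\{x_i\le x_j\}$ are also allowed.
\end{example}

Fix $\theta$ and $\gamma$. Let $X,X'$ be independent samples, called \emph{replicas}, from $\pi_{\theta,\gamma}$, extended to all $D$ coordinates. Put $\Delta=X-X'$ and, for $v\in\bR^d$,
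\[
\Phi(v)=\log\bE\,e^{v\cdot\Delta},\qquad\text{so that}\qquad \nabla\Phi(v)=m(\theta+v,\gamma)-m(\theta-v,\gamma)\,.
\]
The function $\Phi$ is finite, even and convex, and vanishes at $0$. By Jensen's inequality,
\begin{equation}\label{eq-jensen}
0\le\log\bE\,e^{v\cdot(X-m)}\le\Phi(v)\,.
\end{equation}
For a tuple of sites $I=(i_1,\dots,i_k)$, repetitions allowed, write $\Delta^I=\Delta_{i_1}\cdots\Delta_{i_k}$.

\begin{proposition}[Replica positivity]\label{prop-positivity}
Let $\mu^*$ be ferromagnetic, and let $\mathcal G$ be generated by the unordered pairs $\{X_i,X_i'\}$, $i\le D$. Then $\bE[\Delta^I\mid\mathcal G]\ge0$ for every $I$. Consequently each $m_i$ is nondecreasing in each $\theta_j$, and $\Phi(v)\le\Phi(v')$ whenever $|v_i|\le v_i'$ for all $i$.
\end{proposition}

\begin{proof}
Write $\Delta_i=s_i|\Delta_i|$ with $s_i=\pm1$, breaking ties by fair coins. Changing $s_i$ exchanges $X_i$ and $X_i'$, which preserves all single-site factors, including those in \eqref{eq-posterior}. Given $\mathcal G$, the factor $w_{ij}(X_i,X_j)w_{ij}(X_i',X_j')$ depends only on $s_is_j$. By \eqref{eq-tp2} it equals $k_{ij}+k_{ij}'s_is_j$ with $k_{ij},k'_{ij}\ge0$. Expand the product of these factors. The first claim follows because every monomial in $s$ has a nonnegative sum over $\{\pm1\}^D$. The other claims follow from $\partial_jm_i=\frac12\bE[\Delta_i\Delta_j]$ and from the power series of $\bE\,e^{v\cdot\Delta}$.
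\end{proof}

\subsection{A lower bound over scalar schedules}
We will use the filtering equation \cite[Chapter 8]{ls}. If $X$ is observed through $\rd\theta=r\odot X\,\rd t+\sqrt r\odot\rd B$, where $r$ is a vector of nonnegative rates, then the posterior expectation of a square integrable function $f$ of the spins satisfies
\begin{equation}\label{eq-filter}
\rd\,\bE_t[f]=\Cov_t(f,X)\cdot(\sqrt r\odot\rd W)\,,
\end{equation}
with $W$ a Brownian motion.

\begin{theorem}\label{thm-scalar}
For infinitely many $d$ there is a ferromagnetic $\mu^*$ on $[0,1]^d$ such that, when all sites have a common SNR $\gamma$,
\begin{equation}\label{eq-length}
\int_{1/2}^{6}\bE\|\Sigma\|\,\rd\gamma\ge c\,d^{1/34}\,.
\end{equation}
For this target, every scalar schedule has $A_2\ge c\,d^{1/17}$.
\end{theorem}

\begin{proof}
We build a hidden spin that becomes detectable within a very short range of SNRs, and then take many copies with different ranges.

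Let $p=10^{-3}$ and $b=1/(2p^2)$. Put spins in $\{0,1\}$ on the $b$-ary tree of height $\ell$, with a uniform spin at the root. Children of a $0$ are $0$, and children of a $1$ are $1$ independently with probability $p$. This transition matrix satisfies \eqref{eq-tp2}, so the law of the leaves is ferromagnetic.

Observe the leaves at SNR $\gamma$. For a vertex of height $j$, let $\Lambda_j$ be the likelihood ratio of the observations below it, for spin $1$ against spin $0$. Write $\bE_0$ for expectation under spin $0$, and $u_j=\bE_0(\Lambda_j-1)^2$. Then $\Lambda_{j+1}$ is a product of $b$ independent copies of $1+p(\Lambda_j-1)$, so
\[
u_0=e^\gamma-1,\qquad u_{j+1}=F(u_j),\qquad F(u)=\Big(1+\frac u{2b}\Big)^b-1\,.
\]
Since $F(2)<2$ and $F(3)>3$, there is a fixed point $u_*\in(2,3)$. Let $\gamma_*=\log(1+u_*)$. The variance of the posterior mean of the root is
\[
\mathcal V(\gamma)=\frac18\,\bE_0\frac{(\Lambda_\ell-1)^2}{1+\Lambda_\ell}\,.
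\]

At $\gamma=\gamma_*$ we have $u_j=u_*$ for all $j$. Moreover $\bE_0\Lambda_0^3=(1+u_*)^3\le64$ and
\[
\bE_0\Lambda_{j+1}^3\le\big(1+3p^2u_*+p^3\bE_0\Lambda_j^3\big)^b\le\exp\Big(\frac92+\frac p2\,\bE_0\Lambda_j^3\Big),
\]
so $\bE_0\Lambda_j^3\le100$ by induction. Since $\bE_0[(\Lambda_\ell-1)^2(1+\Lambda_\ell)]\le\bE_0\Lambda_\ell^3$, the Cauchy--Schwarz inequality gives $\mathcal V(\gamma_*)\ge u_*^2/800\ge1/200$.

Now let $w=150\,(2/3)^\ell$, with $\ell$ so large that $w\le1/2$, and take $\gamma=(1-w)\gamma_*$. The polynomial $F$ has nonnegative coefficients, $F(0)=0$ and $F'(0)=1/2$. Hence $F(ru_*)\le u_*r(1+r)/2$ for $0\le r\le1$, which gives
\[
\frac{u_*}{u_{j+1}}-1\ge\frac32\Big(\frac{u_*}{u_j}-1\Big)\,.
\]
By convexity $u_0\le(1-w)u_*$, so $u_*/u_0-1\ge w$. Therefore $u_\ell\le1/50$ and $\mathcal V((1-w)\gamma_*)\le1/400$.

Let $\mu^*$ be the law of the leaves of $L=\lfloor1/w\rfloor$ independent trees, where the leaves of tree $k\in\{0,\dots,L-1\}$ are multiplied by $(1-w)^{k/2}$. For the $k$th root, the variance of the posterior mean grows by at least $1/400$ on the interval $[(1-w)^{1-k}\gamma_*,(1-w)^{-k}\gamma_*]$. By \eqref{eq-filter}, its derivative is $\bE|\Cov(\text{root},X\mid\theta)|^2\le\frac14\bE\|\Sigma\|$. The $L$ intervals have disjoint interiors and lie in $[1/2,6]$. So the integral in \eqref{eq-length} is at least $L/100$. This proves \eqref{eq-length}, because $L\ge(3/2)^\ell/300$ and $d=Lb^\ell\le(3b/2)^\ell\le(3/2)^{34\ell}$.

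Finally, the smallest eigenvalue of $\Sigma$ is at most $\Sigma_{11}\le1/4$. By \eqref{eq-jacobian}, $\|\nabla b_t\|\ge\frac14\dot\gamma_t(\|\Sigma\|-\frac14)$. Thus $\sqrt{A_2}\ge\int_0^1\bE\|\nabla b_t(I_t)\|\,\rd t\ge\frac14(L/100-2)$.
\end{proof}

\section{Instance-Dependent Design with Polylogarithmic Lipschitzness}\label{sec-design}

Theorem~\ref{thm-scalar} shows that no change of a common clock works for all ferromagnets. We now give each site its own clock.

\subsection{Instance-dependent schedules and their Lipschitzness}
Let $B_1,\dots,B_d$ be independent Brownian motions, independent of $X$, and put $Y_i(g)=gX_i+B_i(g)$. Fix $0<\gamma_-<\gamma_+$ and let $\kappa=\gamma_+/\gamma_-$.

\begin{definition}
An instance-dependent schedule with $N$ stages is a random continuous path $\gamma_t\in\bR^d$, $0\le t\le1$, from $\gamma_-\one$ to $\gamma_+\one$, with observations $\theta_{t,i}=Y_i(\gamma_{t,i})$. On each stage $[k/N,(k+1)/N]$ the path is affine. Its increment $\delta\ge0$ over that stage is a Borel function, with finitely many values, of the record $(\theta_0,\theta_{1/N},\dots,\theta_{k/N})$.
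\end{definition}

Let $\cF_t$ be generated by the paths $Y_i$ up to $\gamma_{t,i}$. By conditioning on the finitely many possible values of the schedule, we see that the unread increments of $B$ are independent of $X$ and $\cF_t$, and that the law of $X$ given $\cF_t$ is $\pi_{\theta_t,\gamma_t}$. The observations therefore solve the generative SDE
\begin{equation}\label{eq-sde}
\rd\theta_t=f_t(\theta_t)\,\rd t+\sqrt{\dot\gamma_t}\odot\rd W_t,\qquad f_t(\theta)=\dot\gamma_t\odot m(\theta,\gamma_t)\,.
\end{equation}
Adaptivity causes no bias: for every schedule, $\theta_1/\gamma_+=Y(\gamma_+)/\gamma_+$ has law $\mu^**\sfN(0,\gamma_+^{-1}\mathrm I)$. For a scalar schedule, \eqref{eq-sde} is a rescaling of the SDE with the optimal diffusion coefficient in \cite[Section 2.3]{cvx}.

During a stage, only the sites in $P_t=\{i:\dot\gamma_{t,i}>0\}$ move. The others are fixed parameters of the equation.

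\begin{definition}
The Lipschitz constant at the current state and the avg-Lip$^2$ of \eqref{eq-sde} are
\[
\mathrm{Lip}_t=\sup_{0\ne v\in\bR^{P_t}}\frac{|f_t(\theta_t+v)-f_t(\theta_t)|}{|v|},\qquad
\bar A_2=\int_0^1\bE\|\nabla_{P_t}f_t(\theta_t)\|^2\,\rd t\,,
\]
where $\nabla_{P_t}$ is the Jacobian in the moving sites, and $\mathrm{Lip}_t=0$ if no site moves.
\end{definition}

The constant $\mathrm{Lip}_t$ bounds the Jacobian, and also controls perturbations of any size. For a scalar schedule, $\nabla f_t=\dot\gamma_t\Sigma$ is twice the nonlinear term in \eqref{eq-jacobian}. By \eqref{eq-length}, the lower bound of Theorem~\ref{thm-scalar} applies to $\bar A_2$ as well, whenever $[\gamma_-,\gamma_+]\supset[1/2,6]$.

\begin{newremark}
A stage can also be generated by an ODE. Given the record, let $\xi=\sqrt\delta\odot X$, and use the interpolant $z+s\xi$, $0\le s\le1$, with a fresh Gaussian $z$. The Jacobian of its drift is $s\sqrt\delta\,\Sigma\sqrt\delta$ at SNR $\gamma+s^2\delta$, where $\sqrt\delta$ acts diagonally. The norm of $\sqrt\delta\,\Sigma\sqrt\delta$ is the spectral radius of $\nabla_{P_t}f_t/N$. So these $N$ ODEs, run one after another in unit time, have avg-Lip$^2$ at most $\bar A_2$ in the sense of \cite{cvx}.
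\end{newremark}

\begin{newremark}\label{rem-stages}
The number of stages must be part of any such result. With continuous feedback one can force the normalized Jacobian to be bounded for any target, by letting a matrix SNR grow at rate $\Sigma^{-1}$ \cite{eldan13,eldan20}. The stiffness is then hidden in the feedback. Our schedule has to fix its speeds for a whole stage in advance.
\end{newremark}

\subsection{The schedule}
Fix an integer $\lambda\ge C_0\log(2d\kappa)$ and set
\[
n=d+2\lambda,\qquad K=1536\lambda^2,\qquad J=C_1\lambda^4,\qquad\eta=1200K/J\,.
\]
Here $C_1$ is a large universal integer, and $C_0$ is a universal constant that is large in terms of $C_1$. Let $\hat m$ be $m$ itself, or any Borel function with
\begin{equation}\label{eq-oracle}
|\hat m_i(\theta,\gamma)-m_i(\theta,\gamma)|\le e^{-\lambda}\gamma_+^{-1/2}\qquad\text{for all }i,\ \theta\in\bR^d,\ \gamma\in[\gamma_-,\gamma_+]^d\,.
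\end{equation}
Call a site \emph{finished} when its SNR is $\gamma_+$. The schedule consists of $\lambda$ \emph{rounds}. A round begins by letting $Q$ be the set of unfinished sites, and then runs the \emph{epochs} $e=0,\dots,\lambda-1$. Epoch $e$ has level $T=2^e\gamma_-/n$ and consists of $2J$ stages, each of the following form.
\begin{enumerate}
\item Let $S$ be the set of unfinished sites of $Q$ that have moved fewer than $J$ times in this epoch.
\item If $e=0$, let $P=S$. Otherwise let $P$ be the set of $i\in S$ that pass the test
\begin{equation}\label{eq-test}
\hat m_i(\theta+h\one_S,\gamma)-\hat m_i(\theta-h\one_S,\gamma)\le\frac{Kh}{T}\quad\text{for all }h=2^j\sqrt T,\ j=-\lambda,\dots,\lambda\,.
\end{equation}
\item Move each $i\in P$ by $\delta_i=\min(T/J,\gamma_+-\gamma_i)$, and keep the other sites fixed.
\end{enumerate}
At the end of the epoch, unfinished sites that moved fewer than $J$ times are \emph{dropped} from $Q$, and wait for the next round. After the last round, one final stage finishes any remaining sites. Thus $N=2J\lambda^2+1$.

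\begin{theorem}\label{thm-main}
For every ferromagnetic $\mu^*$ on $\bR^d$, this schedule has $N\le C\lambda^6$ stages and satisfies
\[
\bP\Big(\sup_t\mathrm{Lip}_t\le C\lambda^4\Big)\ge1-e^{-\lambda/2},\qquad\bar A_2\le C\lambda^8\,.
\]
\end{theorem}

The proof has three parts. Most sites pass the test, so the schedule makes progress. The sites that pass have a sub-Gaussian posterior. This property then lasts for the whole stage.

We first note two facts. In an epoch $e\ge1$, each site of $S$ has completed the earlier epochs of the round, and has therefore gained SNR at least $T-\gamma_-/n\ge T/2$ in this round. In particular $T\le2\gamma_+$ if $S\ne\emptyset$. By \eqref{eq-oracle}, replacing $\hat m$ by $m$ then changes the left side of \eqref{eq-test} by at most $Kh/(2T)$.

\subsection{Most sites pass the test}
\begin{proposition}\label{prop-progress}
With probability at least $1-e^{-\lambda}$, all sites are finished before the final stage.
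\end{proposition}

\begin{proof}
Condition on the past at the start of a round, and let $R$ be the number of unfinished sites. Consider the start $t$ of a stage in an epoch $e\ge1$. Let $\tau_i$ be the SNR that site $i$ has gained in this round. Then $\tau\ge\frac T2\one_S$ and $\sum_i\tau_i\le2TR$. The sum of all increments of $\theta$ in this round equals $\tau\cdot X+\mathcal M$, where
\[
\mathcal M=\sum_i\big(B_i(\gamma_i)-B_i(\gamma_i-\tau_i)\big)\,.
\]
This is a sum of conditionally centered Gaussian increments with total variance at most $2TR$, so $\bE\,e^{s\mathcal M}\le e^{s^2TR}$. Since $\tau\cdot X+\mathcal M$ is $\cF_t$-measurable, Jensen's inequality gives
\[
\bE\,\Phi(s\tau)=\bE\log\bE[e^{s\mathcal M}\mid\cF_t]+\bE\log\bE[e^{-s\mathcal M}\mid\cF_t]\le2s^2TR\,.
\]
By convexity and Proposition~\ref{prop-positivity},
\[
\sum_{i\in S}\big(m_i(\theta+h\one_S,\gamma)-m_i(\theta-h\one_S,\gamma)\big)=\frac{\rd}{\rd h}\Phi(h\one_S)\le\frac{\Phi(2h\one_S)}h\le\frac{\Phi(4h\tau/T)}h\,.
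\]
The expectation of the right side is at most $32hR/T$. Every term on the left is nonnegative, and a site that fails at scale $h$ contributes at least $Kh/(2T)$. There are at most $3\lambda$ scales, so the expected number of sites that fail in a stage is at most $192\lambda R/K$.

A dropped site has failed in at least $J$ of the $2J$ stages of its epoch. Hence the expected number of sites dropped in the round is at most $384\lambda^2R/K=R/4$. A site that is never dropped finishes, because $(2^\lambda-1)\gamma_-/n\ge\gamma_+$. After $\lambda$ rounds, the expected number of unfinished sites is at most $4^{-\lambda}d\le e^{-\lambda}$.
\end{proof}

\subsection{The test certifies a sub-Gaussian bound}
Fix a stage other than the final one, starting at $(\theta,\gamma)$ and with increment $\delta$. For $0\le s\le2$, let $\bE_s$ denote expectation given the paths $Y_i$ up to $\gamma_i+s\delta_i$, and let $\Phi_s$ be the function $\Phi$ of that posterior. The stage itself is $0\le s\le1$. The longer range will be needed in Section~\ref{sec-sampling}.

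\begin{proposition}\label{prop-certificate}
There is a stopping time $\varrho$ with $\bP(\varrho\le2)\le e^{-\lambda}$ such that, for all $v\in\bR^P$,
\begin{align}
\Phi_s(v)&\le4|v|^2/T+n&&\text{for }s<\varrho\,,\label{eq-crude}\\
\Phi_0(v)&\le3K|v|^2/T+1&&\text{if }\varrho>0\,.\label{eq-certified}
\end{align}
\end{proposition}

\begin{proof}
Let $g=\max(\gamma_-,T/2)$ and $Z=B(g)/\sqrt g\sim\sfN(0,\mathrm I)$. The martingale $\bE_s\,e^{|Z|^2/4}$ has mean $2^{d/2}$. Let $\varrho$ be the first time it reaches $e^{n/2}$, with $\varrho=\infty$ if this does not happen on $[0,2]$. The maximal inequality gives $\bP(\varrho\le2)\le e^{-\lambda}$.

Each site of $P$ has SNR at least $g$. So for $v\in\bR^P$, the variable $v\cdot X+v\cdot Z/\sqrt g$ has already been observed. Since $|v\cdot Z|/\sqrt g\le|v|^2/g+|Z|^2/4$, we get
\[
\Phi_s(v)\le2|v|^2/g+n\qquad\text{for }s<\varrho\,.
\]
This implies \eqref{eq-crude}. If $e=0$ it also implies \eqref{eq-certified}, because by convexity $\Phi_0(v)\le\Phi_0(nv)/n\le2n|v|^2/\gamma_-+1=2|v|^2/T+1$.

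Let $e\ge1$. By Proposition~\ref{prop-positivity} we may assume $v\ge0$. If some $v_i>2^\lambda\sqrt T$, then $n\le|v|^2/T$, and \eqref{eq-certified} follows from \eqref{eq-crude}. Otherwise we integrate along the path $h\mapsto v\wedge h$, where the minimum is taken entrywise:
\[
\Phi_0(v)=\sum_{i\in P}\int_0^{v_i}\big(m_i(\theta+v\wedge h,\gamma)-m_i(\theta-v\wedge h,\gamma)\big)\,\rd h\,.
\]
Let $h_0=2^{-\lambda}\sqrt T$, and let $h'\le2h+h_0$ be the smallest tested scale with $h'\ge h$. Since $v\wedge h\le h'\one_S$, monotonicity of $m$ and the test bound the integrand by $2Kh'/T$. Therefore
\[
\Phi_0(v)\le\frac{2K}T\sum_i(v_i^2+h_0v_i)\le\frac{3K}T|v|^2+4^{-\lambda}Kd\le\frac{3K}T|v|^2+1\,.\qedhere
\]
\end{proof}

\subsection{Persistence of the bound: four replicas}
It remains to propagate \eqref{eq-certified} through the stage. A union bound over directions $v$ would cost a factor exponential in $d$. We use instead that the moment tensors of $\Delta$ have nonnegative entries, so that it is enough to control each entry up to a multiplicative factor. With two replicas, we have no useful bound on the It\^o drift of an entry. With four replicas, the drift splits into a term controlled by the volatility and a term with a favorable sign.

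\begin{proposition}[Persistence]\label{prop-persistence}
With probability at least $1-2e^{-\lambda}$,
\begin{equation}\label{eq-persist}
\Phi_s(v)\le\frac{\eta J}{2T}\,|v|^2\qquad\text{for all }s\in[0,2],\ v\in\bR^P\,.
\end{equation}
\end{proposition}

\begin{proof}
Condition on the past at $s=0$, and assume $\varrho>0$. In this proof we restrict to the sites in $P$ and rescale. We write $\xi=\sqrt{T/J}\,X_P$, and $m$, $\Delta$ and $\Phi_s$ refer to $\xi$. The observation rates become $c_k=J\delta_k/T\in[0,1]$. With $a=3K/J$, Proposition~\ref{prop-certificate} gives
\begin{equation}\label{eq-hyp}
\Phi_0(v)\le a|v|^2+1,\qquad\Phi_s(v)\le a|v|^2+n\quad(s<\varrho)\,.
\end{equation}
Note that $\eta=400a$, and that $a\lambda^2$ is as small as we wish when $C_1$ is large.

\medskip\noindent\emph{Step 1: the identity.}
Let $\tilde\Delta$ be an independent copy of $\Delta$ under the posterior, and $\Xi=\Delta+\tilde\Delta$. For a tuple $I$ put
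\[
M_I=\bE_s\Delta^I,\qquad V_I=\bE_s[\Delta^I(\xi+\xi'-2m)],\qquad N_I=\bE_s\Xi^I=\sum_{I=I'\sqcup I''}M_{I'}M_{I''}\,.
\]
The sum runs over the ways to split the positions of $I$ into a first and a second set.

Consider the generating functions $L_\pm=\bE_se^{\pm v\cdot\xi}$ and $G=L_+L_-=\bE_se^{v\cdot\Delta}$. By \eqref{eq-filter}, $\rd L_\pm=L_\pm\,p_\pm\cdot(\sqrt c\odot\rd W)$, where $p_\pm=\bE_s[e^{\pm v\cdot\xi}(\xi-m)]/L_\pm$. By It\^o's formula, the drift of $G^2=L_+^2L_-^2$ is
\[
G^2\sum_kc_k\big(p_{+,k}^2+p_{-,k}^2+4p_{+,k}p_{-,k}\big)=G^2\sum_kc_k\Big(\frac32(p_++p_-)_k^2-\frac12(p_+-p_-)_k^2\Big).
\]
Now $G(p_++p_-)=\bE_s[e^{v\cdot\Delta}(\xi+\xi'-2m)]$ and $G(p_+-p_-)=\bE_s[e^{v\cdot\Delta}\Delta]$. These identities can be read as formal power series in $v$, since each coefficient involves finitely many moments. Comparing coefficients gives
\begin{equation}\label{eq-four}
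\begin{aligned}
\rd N_I={}&2\sum_{I=I'\sqcup I''}M_{I''}\,V_{I'}\cdot(\sqrt c\odot\rd W)\\
&+\sum_{I=I'\sqcup I''}\sum_kc_k\Big(\frac32V_{I',k}V_{I'',k}-\frac12M_{(I',k)}M_{(I'',k)}\Big)\rd s\,.
\end{aligned}
\end{equation}
By Proposition~\ref{prop-positivity} all the $M$'s are nonnegative, so the last term is nonpositive.

\medskip\noindent\emph{Step 2: a stopping time.}
Suppose $\Phi_s(v)\le a|v|^2+q$ for all $v$, with $q\ge1$ an integer. Let $u$ be a unit vector and $t^2=q/(2a)$. Since $\Xi$ is symmetric and $(2q)!\le2q^{2q}$,
\begin{equation}\label{eq-moments}
\bE_s(u\cdot\Xi)^{2q}\le(2q)!\,t^{-2q}e^{2\Phi_s(tu)}\le2(2e^3aq)^q\le(100aq)^q\,.
\end{equation}
By \eqref{eq-hyp}, this holds for all $q\ge1$ at $s=0$, and for all $q\ge n$ at every $s<\varrho$.

Let $\epsilon_q=(100aq/d)^q$. Let $\varrho'$ be the first time at which
\[
N_I(s)+\epsilon_q=2^q\big(N_I(0)+\epsilon_q\big)
\]
for some $1\le q<n$ and some $I$ of length $2q$. Only finitely many continuous processes are involved. Let $s<\varrho$ and $s\le\varrho'$, and let $\bar u_i=|u_i|$. Since $N_I\ge0$ and $\sum_I\bar u^I\le d^q$, for $q<n$ we have
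\[
\bE_s(u\cdot\Xi)^{2q}\le\sum_I\bar u^IN_I(s)\le2^q\big(\bE_0(\bar u\cdot\Xi)^{2q}+d^q\epsilon_q\big)\le(\eta q)^q\,.
\]
The same bound holds for $q\ge n$ by \eqref{eq-moments}. Summing the exponential series with $(2q)!\ge q^qq!$ gives
\begin{equation}\label{eq-bootstrap}
2\Phi_s(v)\le\eta|v|^2\qquad\text{for all }v\,.
\end{equation}
After rescaling, this is \eqref{eq-persist}. It remains to show that $\bP(\varrho'\le2,\ \varrho'<\varrho)\le e^{-\lambda}$.

\medskip\noindent\emph{Step 3: volatility.}
Fix $I$ of length $2q$, and keep $s<\varrho$, $s\le\varrho'$. Put $w=q\log(96d)$ and $r^2=8\eta w$. Let $I'$ be a subtuple of length $j$, and let $F=\bE_s[\Delta^{I'}\mid\mathcal G]\ge0$. The even moments of $\Delta_i$ are at most those of $\Xi_i$, so H\"older's inequality gives
\[
M_{I'}\le\|F\|_{L^2}\le(2\eta q)^{j/2}\,.
\]
For a unit vector $u$, the variable $U=u\cdot(\xi+\xi'-2m)$ is $\mathcal G$-measurable. By \eqref{eq-jensen} and \eqref{eq-bootstrap}, its tail is at most $e^{-x^2/(4\eta)}$ at $x\ge0$. Hence $\|(U-r)_+\|_{L^2}\le2\sqrt\eta\,e^{-w}\le re^{-w}$. As $F\ge0$, we have $u\cdot V_{I'}=\bE_s[FU]\le r\,\bE_sF+\bE_s[F(U-r)_+]$. Therefore
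\[
|V_{I'}|\le r\big(M_{I'}+e^{-w}(2\eta q)^{j/2}\big)=:r\,\overline M_{I'}\,.
\]
There are $4^q$ splittings of $I$, so
\[
\sum_{I=I'\sqcup I''}\overline M_{I'}\overline M_{I''}\le N_I+3e^{-w}(8\eta q)^q\le N_I+\epsilon_q\,.
\]
Thus in \eqref{eq-four} the diffusion coefficient has norm at most $2r(N_I+\epsilon_q)$, and the drift is at most $\frac32r^2(N_I+\epsilon_q)$.

\medskip\noindent\emph{Step 4: a union bound.}
Up to time $\min(2,\varrho,\varrho')$, the increase of $\log(N_I+\epsilon_q)$ is at most $3r^2$ plus a continuous martingale with quadratic variation at most $8r^2$. We have $r^2\le Caq\lambda$, so $3r^2\le q/4$ for large $C_1$. For the increase to reach $q\log2$, the martingale must reach $0.4\,q$. This has probability at most
\[
\exp\Big(-\frac{q^2}{100r^2}\Big)\le\exp\Big(-\frac q{Ca\lambda}\Big)\le e^{-4\lambda q}\,.
\]
There are at most $d^{2q}$ tuples of length $2q$, and $\sum_{q\ge1}d^{2q}e^{-4\lambda q}\le e^{-\lambda}$.
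\end{proof}

\subsection{Proof of Theorem~\ref{thm-main}}
If a differentiable convex function satisfies $0\le\Psi(v)\le\frac L2|v|^2$ on $\bR^P$, then
\begin{equation}\label{eq-calm}
|\nabla\Psi(v)|\le2L|v|\,.
\end{equation}
Indeed, for every unit vector $u$ we have $|v|\,u\cdot\nabla\Psi(v)\le\Psi(v+|v|u)\le2L|v|^2$.

Apply this to $\Psi(v)=\log\bE_se^{v\cdot(X-m)}$, whose gradient is the restriction of $m(\theta_t+v,\gamma_t)-m(\theta_t,\gamma_t)$ to $P$. By \eqref{eq-jensen} and \eqref{eq-persist} we may take $L=\eta J/T$. The speeds satisfy $\dot\gamma_{t,i}\le NT/J$, so
\[
\mathrm{Lip}_t\le2\eta N\le C\lambda^4
\]
throughout the stage. By Propositions~\ref{prop-progress} and~\ref{prop-persistence}, this holds in all stages, and nothing moves in the final one, except on an event of probability at most $2Ne^{-\lambda}\le e^{-\lambda/2}$.

On the exceptional event we use $\|\nabla_{P_t}f_t\|\le N\gamma_+\operatorname{tr}\Sigma\le N\kappa\,\bE[|Z|^2\mid\cF_t]$, where $Z=B(\gamma_-)/\sqrt{\gamma_-}$. By the Cauchy--Schwarz inequality, this event contributes at most $C(N\kappa d)^2e^{-\lambda/4}\le1$ to $\bar A_2$. \qed

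\section{Sampling with Polylogarithmically Many Denoiser Evaluations}\label{sec-sampling}

We now show that the regularity obtained above reduces the cost of generation.

\begin{theorem}\label{thm-sampling}
Let $\mu^*$ be ferromagnetic on $\bR^d$ with $\bE|X|\le M$. Let $0<\sigma\le M$ and $0<\varepsilon<1/2$, and put
\[
\gamma_-=\varepsilon^2/M^2,\qquad\gamma_+=\sigma^{-2},\qquad\lambda=\big\lceil C_2\log(dM/\sigma\varepsilon)\big\rceil\,,
\]
with $C_2$ a large universal constant. There is an algorithm which, given any $\hat m$ satisfying \eqref{eq-oracle}, evaluates it at most $C\lambda^{10}$ times and returns a vector whose law is within total variation distance $\varepsilon$ of $\mu^**\sfN(0,\sigma^2\mathrm I)$.
\end{theorem}

The algorithm follows the schedule of Section~\ref{sec-design} and simulates each stage by the next proposition, which does not use ferromagnetism. For a random vector $\xi$ and an independent Brownian motion $W$, put
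\[
y_s=s\xi+W_s,\qquad\phi_s(y)=\log\bE\,e^{y\cdot\xi-s|\xi|^2/2}\,,
\]
\[
G_s=\Big\{y:\ \phi_s(y+v)\le\phi_s(y)+\nabla\phi_s(y)\cdot v+\frac\eta2|v|^2\ \text{ for all }v\Big\}\,.
\]

\begin{proposition}[Simulating one stage]\label{prop-stage}
Let $\xi$ have dimension at most $d$, with $\bE|\xi|^4\le Cd^2$. Let $\lambda\ge C_0\log(2d)$ be an integer and $0<\eta\le1/(30\lambda)$. Suppose $\bP(y_s\notin G_s)\le e^{-\lambda/2}$ for $s=1,2$. Then $O(\lambda^4)$ evaluations of $\nabla\phi_1$, each with Euclidean error at most $e^{-\lambda/2}$, suffice to sample $y_1$ within total variation distance $e^{-c\lambda}$.
\end{proposition}

The algorithm and its analysis are in Appendix~\ref{app-stage}.

\begin{proof}[Proof of Theorem~\ref{thm-sampling}]
Start from $\sfN(0,\gamma_-\mathrm I)$. Its total variation distance from the law of $\theta_0$ is at most $\frac12\sqrt{\gamma_-}\,\bE|X|\le\varepsilon/2$.

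Consider a stage other than the final one. The test \eqref{eq-test} costs $O(\lambda)$ evaluations. Given the record, let $\bar m=\hat m(\theta,\gamma)$, and let $\xi$ be the restriction of $\sqrt\delta\odot(X-\bar m)$ to $P$. The next observation has the law of $\theta+\delta\odot\bar m+\sqrt\delta\odot y_1$. On $P$ we have
\[
\nabla\phi_1(y)=\sqrt\delta\odot\big(m(\theta+\delta\odot\bar m+\sqrt\delta\odot y,\ \gamma+\delta)-\bar m\big)\,,
\]
so one call of $\hat m$ evaluates $\nabla\phi_1$ with error at most $\sqrt d\,e^{-\lambda}\le e^{-\lambda/2}$.

Since $\delta_i\le T/J$, inequalities \eqref{eq-jensen} and \eqref{eq-persist} imply $y_s\in G_s$ for all $s\in[0,2]$. By Proposition~\ref{prop-persistence} and Markov's inequality, outside a set of records of probability $2e^{-\lambda/2}$, the conditional probability that \eqref{eq-persist} fails is at most $e^{-\lambda/2}$. For these good records, \eqref{eq-persist} holds at $s=0$, because that statement is determined by the record. Together with $|\bE\xi|\le1$, it gives $\bE|\xi|^4\le Cd^2$. So Proposition~\ref{prop-stage} applies.

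Couple the exact and simulated records stage by stage, until they first differ. The algorithm skips the final stage and returns $\theta/\gamma_+$. By Proposition~\ref{prop-progress}, the total error is at most
\[
\varepsilon/2+N\big(2e^{-\lambda/2}+e^{-c\lambda}\big)+e^{-\lambda}\le\varepsilon\,.
\]
The number of evaluations is $N\cdot O(\lambda^4)=O(\lambda^{10})$.
\end{proof}

\begin{example}[Ising models]
For a ferromagnetic measure on $\{-1,1\}^d$, the posterior \eqref{eq-posterior} does not depend on $\gamma$, and $m(\theta)$ is the vector of magnetizations in an additional field $\theta$. Take $M=\sqrt d$ and $\sigma^{-2}=2\log(d/\varepsilon)$, and return the signs of the output. The noise changes some sign with probability at most $\varepsilon$. Hence $O(\log^{10}(d/\varepsilon))$ magnetization vectors, each with inverse-polynomial error, suffice to sample the measure itself within distance $2\varepsilon$. This holds on every graph, at every temperature and for fields of arbitrary signs.
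\end{example}

\section{Conclusions}
For ferromagnetic targets, instance-dependent schedules improve exponentially on scalar ones in the worst case. Scalar schedules can have avg-Lip$^2$ polynomial in the dimension. A schedule that pauses the most susceptible sites has polylogarithmic avg-Lip$^2$ in its moving sites, and leads to a sampler with polylogarithmically many denoiser evaluations. Neither bound deteriorates at a phase transition.

Three limitations remain. First, we count evaluations of the denoiser and do not address the cost of computing or learning it. The test \eqref{eq-test} and the integrator query inputs that are atypical for noisy data, which is why we assume \eqref{eq-oracle}. A version for denoisers trained with the square loss would be valuable. Second, our lower bound uses a target built from trees and covers only scalar schedules. We do not know whether scalar schedules suffice for Allen--Cahn measures on Euclidean lattices, or whether deterministic matrix-valued schedules suffice for all ferromagnets. Third, the constants and the powers of the logarithm are large, and we have not tested the schedule numerically.

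\begin{thebibliography}{99}
\bibitem{abv} M.~S. Albergo, N.~M. Boffi, and E.~Vanden-Eijnden. Stochastic interpolants: a unifying framework for flows and diffusions. \emph{J. Mach. Learn. Res.}, 26, 2025.
\bibitem{anari} N.~Anari, Y.~Huang, T.~Liu, T.-D. Vuong, B.~Xu, and K.~Yu. Parallel discrete sampling via continuous walks. In \emph{STOC}, 2023.
\bibitem{alm} D.~Azagra, E.~Le~Gruyer, and C.~Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. \emph{J. Funct. Anal.}, 274, 2018.
\bibitem{bgl} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{bd} R.~Bauerschmidt and B.~Dagallier. Log-Sobolev inequality for the $\varphi^4_2$ and $\varphi^4_3$ measures. \emph{Comm. Pure Appl. Math.}, 77, 2024.
\bibitem{becker} C.~Becker, T.~Kargin, K.~Hassibi, A.~Ozdaglar, and P.~A. Parrilo. Elliptic sampling: optimal interpolant schedules for Gaussians and beyond. arXiv:2611.18542, 2026.
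\bibitem{ccdr} F.~Chen, S.~Chewi, C.~Daskalakis, and A.~Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.
\bibitem{cgzz} X.~Chen, H.~Guo, X.~Zhang, and Z.~Zou. Efficient parallel Ising samplers via localization schemes. In \emph{RANDOM}, 2025.
\bibitem{cvx} Y.~Chen, E.~Vanden-Eijnden, and J.~Xu. Lipschitz-guided design of interpolation schedules in generative models. arXiv:2509.01629, 2025.
\bibitem{claustre} A.~Claustre, H.~Negrel, C.~Boyer, K.~Nadjahi, and E.~Vanden-Eijnden. Gaussian flow-matching schedules: implications for sampling and training. arXiv:2609.25839, 2026.
\bibitem{delbono} L.~M. Del~Bono, G.~Biroli, P.~Charbonneau, and M.~Gabri\'e. Critical slowing down in training diffusion models. arXiv:2605.12597, 2026.
\bibitem{dss} J.~Ding, J.~Song, and R.~Sun. A new correlation inequality for Ising models with external fields. \emph{Probab. Theory Related Fields}, 186, 2023.
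\bibitem{eldan13} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23, 2013.
\bibitem{eldan20} R.~Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields}, 176, 2020.
\bibitem{gcs} K.~Gatmiry, S.~Chen, and A.~Salim. High-accuracy and dimension-free sampling with diffusions. arXiv:2601.10708, 2026.
\bibitem{ginibre} J.~Ginibre. General formulation of Griffiths' inequalities. \emph{Comm. Math. Phys.}, 16, 1970.
\bibitem{jm} S.~Janson and E.~Mossel. Robust reconstruction on trees is determined by the second eigenvalue. \emph{Ann. Probab.}, 32, 2004.
\bibitem{lsv} Y.~T. Lee, Z.~Song, and S.~Vempala. Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities. arXiv:1812.06243, 2018.
\bibitem{lipman} Y.~Lipman, R.~T.~Q. Chen, H.~Ben-Hamu, M.~Nickel, and M.~Le. Flow matching for generative modeling. In \emph{ICLR}, 2023.
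\bibitem{ls} R.~S. Liptser and A.~N. Shiryaev. \emph{Statistics of Random Processes I}. Springer, second edition, 2001.
\bibitem{montanari} A.~Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690, 2023.
\bibitem{mossel} E.~Mossel. Reconstruction on trees: beating the second eigenvalue. \emph{Ann. Appl. Probab.}, 11, 2001.
\bibitem{openai} OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
\bibitem{sahoo} S.~S. Sahoo, A.~Gokaslan, C.~De~Sa, and V.~Kuleshov. Diffusion models with learned adaptive noise. In \emph{NeurIPS}, 2024.
\bibitem{patch} J.~Schusterbauer, M.~Gui, Y.~Li, P.~Ma, F.~Krause, and B.~Ommer. Denoising, fast and slow: difficulty-aware adaptive sampling for image generation. arXiv:2604.19141, 2026.
\bibitem{settling} Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.
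\bibitem{sheffield} S.~Sheffield. Random surfaces. \emph{Ast\'erisque}, 304, 2005.
\bibitem{song} Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon, and B.~Poole. Score-based generative modeling through stochastic differential equations. In \emph{ICLR}, 2021.
\bibitem{stephanovitch} A.~St\'ephanovitch. Lipschitz regularity in flow matching and diffusion models: sharp sampling rates and functional inequalities. arXiv:2604.06065, 2026.
\bibitem{tan} Y.-y. Tan, G.~Aarts, D.~E. Habibi, B.~Lucini, and L.~Wang. Diffusion models for sampling near criticality in lattice field theories. arXiv:2607.08505, 2026.
\bibitem{wang} S.~Wang and X.~Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.
\bibitem{xun} Z.~Xun and E.~Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
\end{thebibliography}

\appendix
\section{Technical Details for Simulating One Stage}\label{app-stage}

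We prove Proposition~\ref{prop-stage}. Call a quantity \emph{negligible} if it is at most $C(d\lambda)^Ce^{-c\lambda}$, with constants that do not depend on $C_0$. For large $C_0$, a negligible quantity is at most $e^{-c\lambda/2}$.

We use the Bakry--\'Emery criterion \cite{bgl}. If $\nu\propto e^{-V}$ and $V-\frac\alpha2|x|^2$ is convex, with $\alpha>0$, then
\[
\operatorname{Var}_\nu f\le\frac1\alpha\,\bE_\nu|\nabla f|^2,\qquad\mathrm{KL}[\nu'\Vert\nu]\le\frac1{2\alpha}\,\bE_{\nu'}\Big|\nabla\log\frac{\rd\nu'}{\rd\nu}\Big|^2\,.
\]

\subsection{A log-concave surrogate}
The density of $y_s$ is $\rho_s\propto\exp(\phi_s(y)-|y|^2/(2s))$. We first replace it, for the analysis only, by a log-concave density.

For $y\in G_2$, let $Q_y(x)=\phi_2(y)+\nabla\phi_2(y)\cdot(x-y)+\frac\eta2|x-y|^2$, so that $Q_y\ge\phi_2$. Following \cite{alm}, let $\tilde\phi=(\sup_{y\in G_2}Q_y^*)^*$, where $*$ is the Legendre transform. The supremum is $\eta^{-1}$-strongly convex and at most $\phi_2^*$. Hence $\tilde\phi$ is convex, $\nabla\tilde\phi$ is $\eta$-Lipschitz, and $\phi_2\le\tilde\phi\le Q_y$. In particular $\nabla\tilde\phi=\nabla\phi_2$ on $G_2$.

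Since $\nabla\phi_2(y_2)=\bE[\xi\mid y_2]$, there is $y\in G_2$ with $|y|+|\nabla\phi_2(y)|\le C\sqrt d$. So both $\nabla\phi_2(y_2)$ and $\nabla\tilde\phi(y_2)$ have fourth moment at most $Cd^2$. The density $\tilde\rho_2\propto\exp(\tilde\phi(y)-|y|^2/4)$ satisfies the criterion with $\alpha=1/4$, and therefore
\[
\mathrm{KL}[\rho_2\Vert\tilde\rho_2]\le2\,\bE\big[|\nabla\phi_2-\nabla\tilde\phi|^2(y_2)\,\one\{y_2\notin G_2\}\big]\le Cd\,e^{-\lambda/4}\,.
\]
By Pinsker's inequality, $\|\rho_2-\tilde\rho_2\|_{L^1}\le\omega$ for a negligible $\omega>0$.

The vector $y_1$ has the law of $y_2/2+z/\sqrt2$, with $z$ an independent standard Gaussian. Let $\tilde\rho=e^{-U}$ be the density obtained in the same way from $\tilde\rho_2$. The gradient of the density of $z/\sqrt2$ has $L^1$ norm at most $\sqrt{2d}$. Thus
\[
\|\rho_1-\tilde\rho\|_{L^1}\le\omega,\qquad\|\nabla\rho_1-\nabla\tilde\rho\|_{L^1}\le\sqrt{2d}\,\omega,\qquad\|\nabla\tilde\rho\|_{L^1}\le\sqrt{2d}\,.
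\]
By Markov's inequality, outside a set of negligible $\tilde\rho$-measure we have $|\rho_1-\tilde\rho|\le\sqrt\omega\,\tilde\rho$, $|\nabla\rho_1-\nabla\tilde\rho|\le\sqrt\omega\,\tilde\rho$ and $|\nabla\tilde\rho|\le\omega^{-1/4}\tilde\rho$. Put $\tilde F(x)=x-\nabla U(x)$, and recall that $\nabla\phi_1(x)=x+\nabla\log\rho_1(x)$. It follows that for $x\sim\tilde\rho$, except with negligible probability,
\begin{equation}\label{eq-good}
x\in G_1\qquad\text{and}\qquad|\nabla\phi_1(x)-\tilde F(x)|\le4\omega^{1/4}\,.
\end{equation}
Also, $\tilde\rho$ has covariance at most $C\,\mathrm I$ and is close to $\rho_1$ in total variation, so its mean has norm at most $C\sqrt d$. Hence $\bE|x|+\bE|\tilde F(x)|\le C\sqrt d$.

\subsection{Derivatives of the surrogate}
We claim that for all $j\ge1$ and $x,u$,
\begin{equation}\label{eq-derivatives}
|\nabla^j(u\cdot\nabla U)(x)|\le2^jj!\,|u|\,.
\end{equation}
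Write $x=Y+z/\sqrt2$ with $2Y\sim\tilde\rho_2$. Then $\nabla U(x)=2x-2\bE[Y\mid x]$. The law of $Y$ given $x$ is an exponential family with parameter $2x$, and satisfies the criterion with $\alpha=2$. For $j=1$, the claim follows from $0\preceq\nabla^2U=2\mathrm I-4\Cov(Y\mid x)\preceq2\mathrm I$.

For $j\ge2$ we use the Appell polynomials $\mathsf P_j(y)=\nabla_v^j\big(e^{v\cdot y}/\bE[e^{v\cdot Y}\mid x]\big)\big|_{v=0}$. They have conditional mean zero for $j\ge1$. For a symmetric tensor $\mathsf T$ they satisfy $\partial_i\langle\mathsf T,\mathsf P_j\rangle=j\langle\mathsf T(e_i,\cdot),\mathsf P_{j-1}\rangle$. The variance inequality and induction give
\[
\bE[\langle\mathsf T,\mathsf P_j(Y)\rangle^2\mid x]\le2^{-j}(j!)^2|\mathsf T|^2\,.
\]
Since $\nabla^j(u\cdot\nabla U)=-2^{j+1}\Cov(u\cdot Y,\mathsf P_j(Y)\mid x)$, its norm is at most $2^{(j+1)/2}j!\,|u|$. This proves \eqref{eq-derivatives}.

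\subsection{Regularity of Hamiltonian trajectories}
Let $H(x,p)=U(x)+|p|^2/2$, and let $x(t)$ solve $\ddot x=-\nabla U(x)$ with $(x(0),\dot x(0))$ drawn from the density proportional to $e^{-H}$. This law is preserved by the flow. We claim that for all $k\ge1$,
\begin{equation}\label{eq-time}
\bE|x^{(k)}(t)|\le\sqrt d\,(128k^2)^k\,.
\end{equation}
Write $\|\cdot\|_2$ for the $L^2$ norm under this law, and $\nabla^*V=-\operatorname{div}V+\nabla H\cdot V$. All functions below have polynomial growth, so integration by parts gives
\[
\|\nabla^*V\|_2^2=\bE\operatorname{tr}\big((\nabla V)^2\big)+\bE[V^T\nabla^2H\,V]\le\|\nabla V\|_2^2+2\|V\|_2^2\,.
\]
The derivative of a function $f$ along the flow is $\cA f=\nabla^*(-\nabla_pf,\nabla_xf)$. The bound \eqref{eq-derivatives} also holds for $H$. By the Leibniz rule,
\[
\|\nabla^j\cA f\|_2\le\|\nabla^{j+2}f\|_2+2\|\nabla^{j+1}f\|_2+\sum_{i=1}^j(2j)^i\|\nabla^{j-i+1}f\|_2\,.
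\]
Put $[f]_j=\max_{1\le i\le j}(8k)^{-i}\|\nabla^if\|_2$. For $0\le j\le2k$ it follows that
\[
(8k)^{-j}\|\nabla^j\cA f\|_2\le\big((8k)^2+3\cdot8k\big)[f]_{j+2}\le128k^2\,[f]_{j+2}\,.
\]
Applying this $k$ times to a coordinate function gives $\|\cA^kx_i\|_2\le(128k^2)^k$, and \eqref{eq-time} follows.

Let $g(t)=\tilde F(x(t))=\ddot x(t)+x(t)$. With $p=\dot x(0)$,
\begin{equation}\label{eq-duhamel}
x(t)=x(0)\cos t+p\sin t+\int_0^t\sin(t-s)\,g(s)\,\rd s\,.
\end{equation}
Divide $[0,\pi/2]$ into $O(\lambda)$ intervals of length $h\le c_3/\lambda$. Let $\mathcal I$ denote polynomial interpolation at $\lambda$ Chebyshev nodes on each interval. Its norm on bounded functions is at most $1+\frac2\pi\log\lambda\le\lambda$. Comparing with Taylor polynomials,
\[
\sup|g-\mathcal Ig|\le(1+\lambda)\frac{h^{\lambda-1}}{(\lambda-1)!}\int_0^{\pi/2}|g^{(\lambda)}(t)|\,\rd t\,.
\]
By \eqref{eq-time}, the expectation of the right side is at most $C\sqrt d\,\lambda^C(Cc_3)^{\lambda-1}$. This is negligible for a small universal $c_3$.

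\subsection{The algorithm and its error}
Let $\hat F$ be the available approximation of $\nabla\phi_1$. A \emph{sweep} from a point $\hat x$ draws $p\sim\sfN(0,\mathrm I)$, sets $\hat x^0(t)=\hat x\cos t+p\sin t$, and computes
\[
\hat x^{j+1}(t)=\hat x^0(t)+\int_0^t\sin(t-s)\,\mathcal I[\hat F(\hat x^j)](s)\,\rd s,\qquad j=0,\dots,\lambda\,.
\]
It returns $\hat x^{\lambda+1}(\pi/2)$. Each iteration evaluates $\hat F$ at $O(\lambda^2)$ nodes. We run $\lambda$ consecutive sweeps from $\hat x=0$, which costs $O(\lambda^4)$ evaluations.

Compare this with the exact chain that starts from $\tilde\rho$ and follows \eqref{eq-duhamel} for time $\pi/2$ with the same momenta. The exact chain has law $\tilde\rho$ at all times. By Markov's inequality and a union bound, the following hold in every sweep, except with negligible probability: \eqref{eq-good} holds at all nodes of the exact trajectory, $\sup|g-\mathcal Ig|$ is negligible, and $|x(0)|+\int_0^{\pi/2}|g|\le2^\lambda$.

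Work on this event, and in one sweep let $E=|\hat x-x(0)|$ and $E_j=\sup_t|\hat x^j(t)-x(t)|$. For $x\in G_1$, inequality \eqref{eq-calm} gives $|\nabla\phi_1(x')-\nabla\phi_1(x)|\le2\eta|x'-x|$ for \emph{every} $x'$. So the integrals in the iteration and in \eqref{eq-duhamel} differ by at most $\pi\lambda\eta E_j+\zeta\le E_j/8+\zeta$, with $\zeta$ negligible. Hence
\[
E_0\le E+2^\lambda,\qquad E_{j+1}\le E+E_j/8+\zeta,\qquad E_\lambda\le\tfrac87(E+\zeta)+4^{-\lambda}\,.
\]
At $t=\pi/2$ the term in $\cos t$ vanishes, so the error at the end of the sweep is at most $E_\lambda/8+\zeta\le E/7+2\zeta+4^{-\lambda}$. After $\lambda$ sweeps, the output $\hat x$ is therefore within a negligible distance $\zeta'$ of some $x\sim\tilde\rho$, except with negligible probability.

The algorithm returns $\hat x+\sqrt{\zeta'}z$, with a fresh Gaussian $z$. On the good event, the total variation distance between $\sfN(\hat x,\zeta'\mathrm I)$ and $\sfN(x,\zeta'\mathrm I)$ is at most $\sqrt{\zeta'}$. The law of $x+\sqrt{\zeta'}z$ is within $\sqrt{\zeta'd}\,\|\nabla\tilde\rho\|_{L^1}\le2d\sqrt{\zeta'}$ of $\tilde\rho$, and $\tilde\rho$ is within $\omega$ of $\rho_1$. All these errors are negligible, which proves Proposition~\ref{prop-stage}. \qed

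\end{document}
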